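# On the Teachability of Randomized Learners with a Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

The randomized learner of Balbach and Zeugmann replaces a refuted hypothesis by one drawn uniformly from those consistent with its memory. We let it draw according to a prior that gives each of the $N$ concepts weight at least $N^{-\alpha}$, for a fixed $\alpha>1$. We determine the exact exponents of the worst case teaching time under the best such prior.

Consider classes over $\{0,1\}^n$ with $\omega(n)\le\log N\le 2^{o(n)}$ and a memory of $2^{\beta n}$ examples, for a fixed $\beta>0$. There is a threshold at $\alpha\beta=1$. Below it, the time is $N^{\gamma+o(1)}$ with or without feedback, for an explicit $\gamma(\alpha,\beta)>0$. Above it, the time is $2^{n/\alpha+o(n)}$ with feedback and $2^{\max\{2-\alpha\beta,\,2/(\alpha+1)\}n+o(n)}$ without. The upper bounds hold for every such class, and Boolean circuits of any size between $\omega(n^2)$ and $2^{o(n)}$ attain them all. We also find the exponents for priors that must respect given description lengths. The results concern the number of rounds, not computation time.

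## 1. Introduction

In the teaching dimension model [11, 15], a teacher presents examples until no concept but the target is consistent with them. Balbach and Zeugmann [2, 3, 4] devised a randomized variant in which the learner's memory and its feedback to the teacher affect the cost. Their learner remembers the last $\mu$ examples and keeps its hypothesis until it is refuted. It then draws a new one uniformly from the concepts consistent with its memory. At the end of [2] they propose replacing the uniform distribution by a prior, for instance one that favors simple hypotheses. The present paper asks how much a prior can achieve, and how this depends on memory and feedback.

As an example, take the empty concept and all singletons over $m$ instances. The uniform learner needs at least $m/2$ expected rounds for the empty concept. Now give this concept weight $1/2$ and each singleton weight $1/(2m)$. With feedback, every concept is then taught in constant expected time. A teacher without feedback does not know which singleton to refute, so it needs wrong guesses to be rarer. Weights $1-1/m$ and $1/m^2$ suffice for it.

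Thus a prior helps some concepts by making others light. Light concepts have a cost, since $\log(1/\pi(c))$ is the description length of $c$ under the prior $\pi$, the quantity that enters Occam bounds for learning without a teacher [5]. We therefore require $\pi(c)\ge N^{-\alpha}$ for each of the $N$ concepts. In other words, descriptions may grow by a factor $\alpha$. One prior must serve all targets, and $\alpha=1$ is the model of [2].

Fix $\alpha>1$. Let the instance space have size $m=2^n$, let the memory have size $m^\beta$, and assume $\omega(n)\le\log N\le2^{o(n)}$. Up to $o(1)$ in the exponents, the worst case teaching times under the best prior are as follows.

| Memory exponent | With feedback | Without feedback |
|---|---|---|
| $0<\beta<1/\alpha$ | $N^{\gamma(\alpha,\beta)}$ | $N^{\gamma(\alpha,\beta)}$ |
| $1/\alpha<\beta\le 2/(\alpha+1)$ | $m^{1/\alpha}$ | $m^{2-\alpha\beta}$ |
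| $2/(\alpha+1)\le\beta\le\infty$ | $m^{1/\alpha}$ | $m^{2/(\alpha+1)}$ |

Every entry is an upper bound for all these classes, and every entry is attained by the circuits of size $n^3$. At memory $m^{1/\alpha}$ the time falls from superpolynomial in $m$ to sublinear. Further memory improves the exponent only for a teacher without feedback, and it never fully replaces feedback. In the uniform model with infinite memory, feedback gains at most a factor of two [2]. Here the gain approaches a square root as $\alpha$ grows.

Section 2 relates teaching time to posterior odds, and Section 3 states the main theorem. Section 4 derives the upper bounds from a single moment inequality. Section 5 proves the lower bounds. Section 6 treats priors that must favor simple hypotheses.

Priors and preferences have also been studied for learners that output a *most* preferred hypothesis [10, 12, 16]. There, $\log N$ examples suffice under a suitable order [9, 10], and an almost uniform prior can induce any order. Our trade-off arises because the learner samples. Hernández-Orallo and Telle [12] suggest the related requirement that the target's posterior reach a prescribed level.

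The closest earlier work is that of Wigderson and Yehudayoff [18] on population recovery. They give each concept at most $\log N$ examples such that the graph leading from a concept to the others consistent with its examples is acyclic of depth at most $\log N$. Weighting by depth yields fast teaching with $\alpha=O(\log N)$. They also prove an $N^{\Omega(\log\log N)}$ lower bound for their method (see also [8]). Neither result determines the teaching time for a fixed $\alpha$.

## 2. Preliminaries

### 2.1. *Notations*

Let $X$ be an instance space of size $m$ and $\mathcal C\subseteq2^X$ a class of $N$ concepts. An *example for* $c$ is a pair $(x,v)\in X\times\{0,1\}$ with $v=1$ iff $x\in c$. A *sample* $S$ is a finite list of examples, and $|S|$ is its length. We write $S\circ z$ for $S$ with $z$ appended, and $\mathcal C(S)$ for the set of concepts consistent with $S$.

A *prior* is a function $\pi\colon\mathcal C\to(0,1]$ of total weight at most $1$. For $V\subseteq\mathcal C$ we put $\pi(V)=\sum_{c\in V}\pi(c)$. Normalizing a prior would only increase its weights and would not change the learner.

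Logarithms are binary, and $y_+=\max\{y,0\}$. By $\mathcal B_{n,s}$ we denote the class of concepts over $\{0,1\}^n$ computed by circuits with at most $s$ arbitrary two-input gates.

### 2.2. *The Teaching Model*

**The Learner.** In round $t=1,2,\dots$ the learner receives an example $z_t$. Its memory then holds the last $\min\{t,\mu\}$ examples, where $1\le\mu\le\infty$. Let $V_t$ be the set of concepts consistent with them. If $t>1$ and $h_{t-1}$ is consistent with $z_t$, then $h_t=h_{t-1}$. Otherwise the learner makes a *mind change*: it draws $h_t$ from $V_t$ with probabilities proportional to $\pi$.

**The Teacher.** The teacher knows $\mathcal C$, $\pi$, $\mu$ and the target $c$, and gives only examples for $c$. With feedback ($\sigma=+$) it sees every hypothesis. Without feedback ($\sigma=-$) it presents a fixed sequence. The *teaching time* is the first $t$ with $h_t=c$. No mind change can occur afterwards.

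**Definition 1.** *Let $E^\sigma_\mu(c,\pi)$ be the infimum of the expected teaching time over all teachers. For $\alpha\ge1$ put*

$$E^\sigma_\mu(\mathcal C,\alpha)=\inf_\pi\ \max_{c\in\mathcal C}E^\sigma_\mu(c,\pi),$$

*where $\pi$ ranges over the priors with $\pi(c)\ge N^{-\alpha}$ for all $c$.*

The prior may thus depend on $\mathcal C,\alpha,\mu$ and $\sigma$, but not on the target. Clearly $E^+_\mu\le E^-_\mu$.

### 2.3. *Teaching Time and Odds*

For a sample $S$ for $c$, the *odds against* $c$ are

$$\rho(c,S)=\frac{\pi(\mathcal C(S)\setminus\{c\})}{\pi(c)} .$$

With bounded memory, the hypothesis need not be distributed according to the posterior. The following comparison is enough for our purposes.

**Lemma 1.** *Fix a sequence of examples for $c$, and condition on a history that forces a mind change in round $t_0$. For $t\ge t_0$ let $f_t(h)=\Pr[h_t=h]/\pi(h)$. Then $f_t$ vanishes outside $V_t$, and $f_t(h)\le f_t(c)$ for all $h$. Equality holds if $h$ is consistent with $z_1,\dots,z_t$.*

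*Proof.* The function $f_{t_0}$ is constant on $V_{t_0}$ and zero elsewhere. For $t>t_0$,

$$f_t(h)=[h\text{ is consistent with }z_t]\cdot f_{t-1}(h)+[h\in V_t]\cdot\frac{\Pr[\text{mind change in round }t]}{\pi(V_t)} .$$

Both brackets equal $1$ for every $h$ consistent with $z_1,\dots,z_t$, in particular for $c$. A concept outside $V_t$ is inconsistent with $z_t$ or lies outside $V_{t-1}$. All three statements follow by induction. ∎

**Lemma 2.** *Let $c\in\mathcal C$ and let $k$ be a positive integer.*

1. *If $S$ is a sample for $c$ with $|S|\le\mu$ and $\rho=\rho(c,S)$, then*
$$E^+_\mu(c,\pi)\le(|S|+1)(1+\rho),\qquad E^-_\mu(c,\pi)\le|S|+1+2m\rho .$$
2. *If $E^+_\mu(c,\pi)<k$, then some sample $S$ for $c$ has $|S|\le\min\{\mu,2k\}$ and $\rho(c,S)\le4k$.*
3. *If $E^-_\mu(c,\pi)<k$, then for every integer $t\ge2k$ some sample $S$ for $c$ has $|S|\le t$ and $\rho(c,S)\le2k/t$.*

*Proof.* (1) After deleting repetitions we have $|S|\le m$. The teacher works in phases. The first phase is an arbitrary example for $c$ followed by $S$. With feedback, each later phase is a counterexample to the current hypothesis followed by $S$. Without feedback, it consists of all $m$ examples for $c$ followed by $S$.

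Condition on the history before a phase, and suppose that the target has not been reached. The phase then forces a mind change in a determined round. At its last round $t$ we have $V_t\subseteq\mathcal C(S)$, so Lemma 1 gives

$$1\le f_t(c)\,\pi(\mathcal C(S))=(1+\rho)\Pr[h_t=c].$$

The expected number of phases needed after the first is therefore at most $\sum_{j\ge1}(\rho/(1+\rho))^j=\rho$. Both bounds follow.

(2) Take a teacher with expected time below $k$. By Markov's inequality it succeeds within $2k$ rounds with probability at least $1/2$. Let $\rho$ be the least odds over all samples for $c$ of length at most $\min\{\mu,2k\}$. In each of these rounds, the target is first reached with probability at most $1/(1+\rho)$. Hence $2k/(1+\rho)\ge1/2$.

(3) Take a teacher without feedback with expected time below $k$, and let $S$ be its first $t$ examples. Then $\Pr[h_t\ne c]\le k/t\le1/2$. The equality case of Lemma 1 with $t_0=1$ gives

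$$\Pr[h_t\ne c]\ge\rho(c,S)\Pr[h_t=c]\ge\rho(c,S)/2 .$$

Hence $\rho(c,S)\le2k/t$. ∎

## 3. Varying Prior, Memory Size and Feedback

For $\alpha>1$ and $0<\beta\le1/\alpha$ define

$$\gamma(\alpha,\beta)=\sup_{J\ge1}\ \frac1J\Bigl(\sum_{j=0}^J(1-\beta)^j-\alpha\Bigr).$$

The sums increase to $1/\beta$. Thus $\gamma>0$ if $\alpha\beta<1$, and $\gamma=0$ if $\alpha\beta=1$. For fixed $\alpha$, it tends to $1$ as $\beta\to0$.

**Theorem 1.** *Fix $\alpha>1$ and $\beta\in(0,\infty]$. Let $\mu=\lceil2^{\beta n}\rceil$, with $\mu=\infty$ for $\beta=\infty$. Let $\mathcal C=\mathcal C_n$ be classes over $\{0,1\}^n$ with $\log N=\omega(n)$ and $\log N=2^{o(n)}$ as $n\to\infty$.*

1. *If $\alpha\beta\le1$, then $E^\sigma_\mu(\mathcal C,\alpha)\le N^{\gamma(\alpha,\beta)+o(1)}$ for both $\sigma\in\{+,-\}$.*
2. *If $\alpha\beta>1$, then*
$$E^+_\mu(\mathcal C,\alpha)\le2^{n/\alpha+o(n)},\qquad E^-_\mu(\mathcal C,\alpha)\le2^{\max\{2-\alpha\beta,\ 2/(\alpha+1)\}\,n+o(n)} .$$
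3. *If $s=\omega(n^2)$ and $s=2^{o(n)}$, then $\mathcal C=\mathcal B_{n,s}$ satisfies the assumptions, and all bounds in (1) and (2) hold with equality.*

For instance, let $\alpha=3$ and ignore lower order terms in the exponents. With a memory exponent below $1/3$, teaching circuits takes a fixed power of the number of concepts. Just above $1/3$, it takes $2^{n/3}$ rounds with feedback and nearly $2^n$ without. The latter time falls to $2^{n/2}$ as the memory grows to $2^{n/2}$, and then stays there.

## 4. Priors for Arbitrary Classes

### 4.1. *A Moment Inequality*

A concept should be heavy if it is hard to isolate. To measure this, fix a prior $p$ and numbers $a,\varepsilon$ with

$$a\ge1,\qquad(2\varepsilon)^a\le\frac1{2m}\le\varepsilon.\tag{1}$$

In particular, $\varepsilon<1/2$. Define

$$P(S)=(1+\varepsilon)^{|S|}\,p(\mathcal C(S)),\qquad\varphi(c)=\min\{P(S)\mid S\text{ is a sample for }c\}.$$

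The empty sample has $P\le1$, and every sample for $c$ has $P(S)\ge2^{\varepsilon|S|}p(c)$. So the minimum is attained by some sample $S_c$, and

$$p(c)\le\varphi(c)\le1,\qquad|S_c|\le\varepsilon^{-1}\log(1/p(c)).\tag{2}$$

Moreover, for every sample $S$ and every instance $x$,

$$P(S\circ(x,0))+P(S\circ(x,1))=(1+\varepsilon)P(S).\tag{3}$$

The next lemma says that few concepts can be hard to isolate. The case distinction in its proof comes from the halving algorithm [1] and its version with membership queries by Bshouty *et al.* [6].

**Lemma 3.** *Under (1), every sample $S$ satisfies $\sum_{h\in\mathcal C(S)}\varphi(h)^a\le2P(S)^a$.*

*Proof.* We use induction on $|\mathcal C(S)|$, the empty case being trivial. For each instance $x$, let $z_x$ be the one of $(x,0),(x,1)$ for which $P(S\circ z_x)$ is smaller, with ties broken arbitrarily.

*Case 1: $P(S\circ z_x)=yP(S)$ with $y\ge2\varepsilon$ for some $x$.*

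Then $x$ splits $\mathcal C(S)$ into two nonempty parts. By induction and (3), the sum is at most

$$2P(S)^a\bigl(y^a+(1+\varepsilon-y)^a\bigr).$$

We have $y\le(1+\varepsilon)/2$, and the bracket is nonincreasing in $y$ on this range. By (1) it is therefore at most $(2\varepsilon)^a+(1-\varepsilon)^a\le\varepsilon+(1-\varepsilon)=1$.

*Case 2: $P(S\circ z_x)<2\varepsilon P(S)$ for all $x$.*

Each $\mathcal C(S\circ z_x)$ is then a proper subset of $\mathcal C(S)$. A concept in none of these subsets contradicts every $z_x$, so there is at most one such concept in $\mathcal C(S)$. Its value of $\varphi$ is at most $P(S)$. By induction and (1), the sum is at most

$$P(S)^a+2m(2\varepsilon)^aP(S)^a\le2P(S)^a .$$

This completes the induction. ∎

### 4.2. *Learners with Large Memory*

**Theorem 2.** *Let $p$ be a prior on any finite class, and assume (1). Then $\pi=\varphi^a/2$ is a prior with $\pi\ge p^a/2$. Under $\pi$, every concept $c$ satisfies $\rho(c,S_c)\le2m\varepsilon^a$.*

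*Proof.* Lemma 3 for the empty sample gives $\pi(\mathcal C)\le1$, and (2) gives $\pi\ge p^a/2$.

Let $(x,v)$ be an example for $c$. By minimality, $P(S_c\circ(x,v))\ge\varphi(c)$. Hence (3) yields $P(S_c\circ(x,1-v))\le\varepsilon\varphi(c)$. Every concept in $\mathcal C(S_c)\setminus\{c\}$ is consistent with one of these $m$ samples $S_c\circ(x,1-v)$. Applying Lemma 3 to each gives

$$\pi(\mathcal C(S_c)\setminus\{c\})\le m\varepsilon^a\varphi(c)^a=2m\varepsilon^a\pi(c),$$

as required. ∎

*Proof of Theorem 1(2).* Take $p\equiv1/N$ and $a=\alpha-1/\log N$. Then $a\to\alpha$ and $p^a/2=N^{-\alpha}$.

With feedback, take $\varepsilon=\frac12(2m)^{-1/a}$. Condition (1) holds for large $n$, and $\rho(c,S_c)\le1$. By (2) we have $|S_c|\le m^{1/\alpha+o(1)}\le\mu$. Lemma 2(1) gives the bound.

Without feedback, put $\kappa=\min\{\beta,2/(\alpha+1)\}$ and $\varepsilon=m^{-\kappa}\log N$. Since $1/\alpha<\kappa<1$, condition (1) holds for large $n$. Now $|S_c|\le m^\kappa\le\mu$, so

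$$E^-_\mu(c,\pi)\le m^\kappa+1+4m^2\varepsilon^a\le m^\kappa+m^{2-\alpha\kappa+o(1)}.$$

Finally, $2-\alpha\kappa=\max\{2-\alpha\beta,2/(\alpha+1)\}\ge\kappa$. ∎

### 4.3. *Learners with Small Memory*

Below the threshold, the prior of Theorem 2 may have weights that are too small. We replace the power of $\varphi$ by a flatter function.

*Proof of Theorem 1(1).* Put $q=1-\beta$ and fix $g>\gamma(\alpha,\beta)$. For $y\in[0,1]$ define

$$F(y)=\sum_{j\ge0}(q^jy-g)_+ .$$

This function is nonnegative and nondecreasing, with slope at most $1/\beta$. It satisfies

$$y+F(qy)\le F(y)+g,\qquad 1+F(q)<\alpha.\tag{4}$$

The first inequality holds because $F(y)-F(qy)=(y-g)_+$. For the second, note that $1+F(q)=\sum_{j=0}^Jq^j-Jg$ for some $J\ge0$. This equals $1$ if $J=0$, and it is below $\alpha$ for $J\ge1$ by the choice of $g$.

Take $p\equiv1/N$, $\varepsilon=m^{-\beta}\log N$ and $a=\log(2m)/\log(1/(2\varepsilon))$. For large $n$, condition (1) holds, $a\ge1/\beta$, and $|S_c|\le m^\beta\le\mu$. Also $a\to1/\beta$. Write $\varphi(h)=N^{y_h-1}$ with $y_h\in[0,1]$, and set $w(h)=N^{F(y_h)}\ge1$.

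**Claim:** *If $P(S)=N^{y-1}$ with $y\in[0,1]$, then $w(\mathcal C(S))\le3N^{a\beta-1}\cdot N^{y+F(qy)}$.*

*Proof:* Since $|\mathcal C(S)|\le N^y$, the concepts with $y_h\le qy$ contribute at most $N^{y+F(qy)}$. The others satisfy $F(y_h)\le F(qy)+a(y_h-qy)$. By Lemma 3 they contribute at most

$$N^{F(qy)-aqy}\sum_{h\in\mathcal C(S)}N^{ay_h}\le2N^{F(qy)+a\beta y}.$$

The claim follows from $a\beta\ge1$ and $a\beta y\le y+a\beta-1$. ∎ (Claim)

The factor $3N^{a\beta-1}$ is $N^{o(1)}$. For the empty sample, the claim and (4) give $w(\mathcal C)\le N^\alpha$ for large $n$. So $\pi=N^{-\alpha}w$ is a prior with all weights at least $N^{-\alpha}$.

For $S=S_c$ we have $y=y_c$, and the claim and (4) give $\rho(c,S_c)\le N^{g+o(1)}$. Since $m=N^{o(1)}$, Lemma 2(1) yields $E^-_\mu(c,\pi)\le N^{g+o(1)}$, uniformly in $c$. As $g>\gamma(\alpha,\beta)$ was arbitrary, the bound follows. ∎

## 5. Classes that Are Hard under Every Prior

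### 5.1. *Points and Cells*

A concept with an empty region must be heavy compared with its many extensions by points in that region. This alone is cheap, because those extensions also enlarge the class. To repeat the effect in a small class, we replace old points by larger sets with shorter descriptions, chosen so that the teacher's examples do not exclude them. A point is hidden in a similar way among the lines through it in the example of Kushilevitz *et al.* [13]. Our sets come from universal hashing [7].

Let $1\le r<d$, and let $\mathbb F$ be the field with $M=2^d$ elements, identified with $\{0,1\}^d$ by a basis. For $u\in\mathbb F$, let $H_u(b)$ be the first $r$ bits of $ub$. A *$u$-cell* is a nonempty fiber of $H_u$. If $b\ne b'$ and $u$ is uniform, then $u(b-b')$ is uniform. Hence $b$ and $b'$ lie in the same $u$-cell with probability $2^{-r}$.

Let $t_0,\dots,t_J$ be positive integers. Put $T_j=t_0+\dots+t_j$, $T_{-1}=0$ and $T=T_J$. Suppose that $X$ contains the *tracks* $\{i\}\times\mathbb F$ for $1\le i\le T$. *Block* $j$ consists of the tracks $T_{j-1}+1,\dots,T_j$.

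**Definition 2.** *Let $T_{j-1}<i\le T_j$. A concept has* level $i$ *if it consists of*

- *one cell on each track of the blocks $0,\dots,j-1$, where all cells of a block use the same $u$, and*
- *one point on each of the tracks $T_{j-1}+1,\dots,i$.*

*The class $\mathcal H$ consists of all concepts of levels $1,\dots,T$.*

**Lemma 4.** *Let $c$ have level $T_j$ with $j<J$, and let $S$ be a sample for $c$ with $|S|<2^r$. For $1\le e\le t_{j+1}$, at least $(M/2)^e$ concepts of level $T_j+e$ are consistent with $S$.*

*Proof.* For each track $i$ of block $j$, let $b_i$ be the point of $c$ on it. A negative example on this track lies in the $u$-cell of $b_i$ with probability $2^{-r}$. By the union bound, there is one $u$ for which this happens to no negative example of $S$ in block $j$.

Replace each $b_i$ by its $u$-cell. On each of the next $e$ tracks, add one of the at least $M-|S|\ge M/2$ points not occurring in $S$. The resulting concepts contain $c$ and avoid all negative examples of $S$. ∎

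**Theorem 3.** *Let $\mathcal C\supseteq\mathcal H$, and let $\pi$ be a prior on $\mathcal C$ with all weights at least $1/W$. Let $k$ be a positive integer with $\min\{\mu,2k\}<2^r$.*

1. *If $E^+_\mu(c,\pi)<k$ for all $c\in\mathcal H$, then $W\ge(M/2)^T\,(4k)^{-J}$.*
2. *If $E^-_\mu(c,\pi)<k\le M/4$ for all $c\in\mathcal H$, then $W\ge\bigl(M^2/(8k)\bigr)^{T-J-1}(4k)^{-J}$.*

*Proof.* Let $Q_i$ be the least weight of a concept of level $i$. Under either assumption, Lemma 2(2) applies to a lightest concept of level $T_j$. Together with Lemma 4 it gives

$$4k\,Q_{T_j}\ge(M/2)^e\,Q_{T_j+e}\qquad(j<J,\ 1\le e\le t_{j+1}).\tag{5}$$

(1) There are $M^{t_0}$ concepts of level $T_0$, so $M^{t_0}Q_{T_0}\le1$. Apply (5) with $e=t_{j+1}$ for $j=0,\dots,J-1$, and use $Q_T\ge1/W$.

(2) Let $i<T$ not be the last track of a block. There are $T-J-1$ such indices. Apply Lemma 2(3) with $t=M/2$ to a lightest concept of level $i$. The resulting sample has odds at most $4k/M$. It leaves at least $M/2$ points of track $i+1$ unmentioned, and adding any one of them gives a consistent concept of level $i+1$. Therefore

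$$Q_i\ge\frac{M^2}{8k}\,Q_{i+1}.$$

For the other $J$ indices $i<T$, inequality (5) gives $Q_i\ge Q_{i+1}/(4k)$. Multiply these inequalities and use $Q_1\le1$ and $Q_T\ge1/W$. ∎

### 5.2. *Boolean Circuits*

To obtain exact exponents, we must embed $\mathcal H$ into $\mathcal B_{n,s}$ without losing a constant factor in description length. We use two known facts.

- **Counting** (Shannon's argument, see [17, Chapter 4]). For $s\ge n$ we have $\log|\mathcal B_{n,s}|\le s\log s+O(s)$.
- **Tables** (Pippenger [14]). Let $A,B\to\infty$ with $\log A=o(B)$ and $\log B=o(A)$. Any $A$ monomials in $B$ variables with exponents in $\{0,1\}$ can be computed together, from the variables and $1$, with at most $(1+o(1))AB/\log(AB)$ multiplications.

Reading multiplication as OR and $1$ as false, the second fact gives the same bound for $A$ disjunctions over $B$ inputs.

**Lemma 5.** *Fix $\theta,\delta\in(0,1)$ and $J\ge1$. Let $s=\omega(n^2)$ and $s=2^{o(n)}$, and put*

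$$d=n-\lceil\log s\rceil,\qquad r=\lceil\theta n\rceil+2,\qquad t_j=\Bigl\lfloor(1-\delta)(1-\theta)^j\,\frac{s\log s}{n}\Bigr\rfloor .$$

*For large $n$, the tracks can be placed in $\{0,1\}^n$ so that $\mathcal H\subseteq\mathcal B_{n,s}$.*

*Proof.* For large $n$ we have $r<d$ and $t_j\ge1$. Since $T=o(s)$, the first $n-d$ input bits can hold the track number. The remaining bits hold $b\in\mathbb F$.

Fix a concept whose last nonempty track is in block $j$. With $O(T+n)$ gates, compute an indicator for each track, one for each block, and one for the set of tracks carrying a point. The maps $H_u$ of the earlier blocks are linear over $GF(2)$, so evaluating them at $b$ takes $O(Jn^2)$ gates.

We need two tables. The first, absent if $j=0$, returns the $r$-bit hash value of the cell on the given track. Its outputs are disjunctions over $T_{j-1}$ track indicators. The second returns the $d$-bit point on the given track. Its outputs are disjunctions over $t_j$ indicators. Comparing these values with $H_u(b)$ or $b$ and selecting the answer takes $O(Jn)$ gates.

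Each table has $A=\Theta(n)$ outputs and $B=\Theta(s\log s/n)$ inputs. So Pippenger's bound applies, and $\log(AB)\ge\log s$ for large $n$. The two tables together cost at most

$$(1+o(1))\frac{rT_{j-1}+dt_j}{\log s}\le(1-\delta+o(1))\,s\,\Bigl(\theta\sum_{i<j}(1-\theta)^i+(1-\theta)^j\Bigr)=(1-\delta+o(1))\,s .$$

All other parts cost $o(s)$ gates. ∎

*Proof of Theorem 1(3).* The class in Lemma 5 has $2^{dt_0}$ concepts of level $T_0$, and $\delta$ is arbitrary. With the counting bound this gives $\log N=(1+o(1))s\log s$. Hence $\mathcal B_{n,s}$ satisfies the assumptions of Theorem 1, and only the lower bounds remain.

We apply Theorem 3 with $W=N^\alpha$ and the parameters of Lemma 5. Writing $G=\sum_{j=0}^J(1-\theta)^j$, we have

$$\log M=(1-o(1))n,\qquad Tn=((1-\delta)G+o(1))\log N,\qquad2^r>2\lceil2^{\theta n}\rceil .$$

*Case $\alpha\beta\le1$.* Take $\theta=\beta$ and $k=\lfloor E^+_\mu(\mathcal B_{n,s},\alpha)\rfloor+1$. Then $\mu<2^r$, and Theorem 3(1) gives

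$$J\log(4k)\ge\bigl((1-\delta)G-\alpha-o(1)\bigr)\log N .$$

This holds for every fixed $J$ and $\delta$. Hence $E^+_\mu(\mathcal B_{n,s},\alpha)\ge N^{\gamma(\alpha,\beta)-o(1)}$, and the same follows without feedback.

*Case $\alpha\beta>1$, with feedback.* Let $0<\tau<1$, and suppose that the time is below $k=\lceil2^{\tau n}\rceil$ for infinitely many $n$. Take $\theta=\tau$, so that $2k<2^r$. Since $J\log(4k)=o(\log N)$, Theorem 3(1) gives $\alpha\ge(1-\delta)G$. Letting $\delta\to0$ and $J\to\infty$ yields $\tau\ge1/\alpha$.

*Case $\alpha\beta>1$, without feedback.* Make the same supposition and take $\theta=\min\{\beta,\tau\}$. Then $\min\{\mu,2k\}<2^r$, and $k\le M/4$ for large $n$. Since $\log(M^2/(8k))=(2-\tau-o(1))n$, Theorem 3(2) gives

$$\alpha\ge(1-\delta)(2-\tau)G .$$

In the limit we obtain $\alpha\min\{\beta,\tau\}\ge2-\tau$. This means $\tau\ge2-\alpha\beta$ and $\tau\ge2/(\alpha+1)$.

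The exponents claimed for $\alpha\beta>1$ lie in $(0,1)$, so the restriction on $\tau$ loses nothing. ∎

## 6. Learners with Occam Priors

So far all concepts were entitled to the same weight. Now let $\ell\colon\mathcal C\to[1,\infty)$ be a *length function*, that is, $\sum_c2^{-\ell(c)}\le1$. Call a prior *$\alpha$-Occam* if $\pi(c)\ge2^{-\alpha\ell(c)-1}$ for all $c$. Such a prior must keep every simple concept heavy. The threshold stays the same. Below it, we measure the time against the length of the target.

**Theorem 4.** *Let $\alpha,\beta,\mu$ be as in Theorem 1. Consider classes over $\{0,1\}^n$ with length functions whose maximum is $L=2^{o(n)}$.*

1. *If $\alpha\beta>1$, then each bound of Theorem 1(2) is achieved, for all targets, by some $\alpha$-Occam prior.*
2. *If $\alpha\beta<1$, then some $\alpha$-Occam prior satisfies $E^-_\mu(c,\pi)\le2^{(1-\alpha\beta+o(1))\ell(c)+n+4}$ for all $c$.*
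3. *The exponents in (1) cannot be lowered in general. Neither can the coefficient $1-\alpha\beta$ in (2), even with feedback.*

*Proof.* Put $p=2^{-\ell}$.

(1) Repeat the proof of Theorem 1(2) with this $p$, with $a=\alpha$, and with $L$ in place of $\log N$.

(2) Take $\varepsilon=m^{-\beta}L$ and $a=\log(2m)/\log(1/(2\varepsilon))$. For large $n$, condition (1) holds and $|S_c|\le m^\beta\le\mu$. The number $\eta=\alpha/a$ is below $1$ and tends to $\alpha\beta$. Define

$$\pi=\tfrac14\,\varphi^\alpha p^{1-\eta}+\tfrac12\,p^\alpha .$$

Hölder's inequality and Lemma 3 give, for every sample $S$,

$$\pi(\mathcal C(S))\le\tfrac14\bigl(2P(S)^a\bigr)^\eta\,p(\mathcal C(S))^{1-\eta}+\tfrac12\,p(\mathcal C(S))^\alpha\le P(S)^\alpha .$$

The empty sample shows that $\pi$ is a prior, and it is $\alpha$-Occam by definition. The sample $S_c$ gives $\rho(c,S_c)\le\varphi(c)^\alpha/\pi(c)\le4\cdot2^{(1-\eta)\ell(c)}$. Now apply Lemma 2(1).

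(3) For the exponents in (1), take $\mathcal B_{n,n^3}$ with $\ell\equiv\log N$. The proof of Theorem 1(3) is unchanged with $W=2N^\alpha$.

For (2), use the construction of Subsection 5.1 with

$$J=1,\quad t_0=n,\quad t_1=1,\quad d=n-\lceil\log(n+1)\rceil,\quad r=\lceil\beta n\rceil+2,$$

and keep only the levels $n$ and $n+1$. They contain $2^{nd}$ and at most $2^{nr+2d}$ concepts, respectively. So we may assign them the lengths $nd+1$ and $nr+2d+1$.

Under any $\alpha$-Occam prior, some concept $c$ of level $n$ has $\pi(c)\le2^{-nd}$. By Lemma 4, every sample $S$ for $c$ with $|S|\le\mu$ is consistent with a concept of level $n+1$. Hence

$$\rho(c,S)\ge2^{nd-\alpha(nr+2d+1)-1}=2^{(1-\alpha\beta-o(1))\ell(c)} .$$

By Lemma 2(2), $E^+_\mu(c,\pi)$ obeys a lower bound of the same form. Since $\ell(c)\sim n^2$, the term $n+4$ in (2) is negligible. ∎

## 7. Conclusions and Future Work

We have determined the worst case exponents for teaching a randomized learner whose prior may stretch description lengths by a fixed factor $\alpha>1$. The answer holds for $\omega(n)\le\log N\le2^{o(n)}$ and is attained by polynomial size circuits. Below a memory of $m^{1/\alpha}$ examples, memory determines the exponent and feedback does not affect it. Above this size, feedback strictly improves the exponent, however large the memory is.

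Several questions remain. At the threshold $\alpha\beta=1$, Theorem 1 gives only $N^{o(1)}$, and the transition deserves a finer analysis. We do not know the exact exponents for classes with $\log N=\Theta(n)$. Finally, our priors are tuned to the memory size and are defined by a minimization over all samples. It is open how well one prior can serve all memory sizes, and what can be achieved with priors that can be sampled efficiently.
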